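# Robust Submodular Maximization: A Telescoping Approach to Non-Uniform Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider choosing $k$ elements so that a monotone submodular function stays large after an adversary removes $\tau$ of them. Bogunovic, Mitrović, Scarlett and Cevher (2017) proved that their Partitioned Robust (PRo) algorithm has an asymptotic approximation factor of $0.387$ for nearly linear $\tau$. We give a short, self-contained proof of their theorem, including its non-asymptotic bound for every $\beta$-iterative subroutine. The proof consists of one elementary lemma and one telescoping sum. It also yields more: with the greedy subroutine, PRo attains the factor $1/2$ for $\tau=o(k/\log k)$, and this constant is tight for the algorithm.

## 1. Introduction

Many selection tasks, such as placing sensors or summarizing data, amount to maximizing a monotone submodular function over sets of size $k$. The greedy algorithm solves this problem to within a factor of $1-1/e$ (Nemhauser et al., 1978). Its solution may, however, owe almost all of its value to a few elements, and so be worthless once a sensor fails or an item is withdrawn.

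Krause et al. (2008) therefore proposed judging a set by its value after the worst removal of $\tau$ elements. Orlin et al. (2016) obtained the factor $0.387$ for $\tau=o(\sqrt k)$. Bogunovic et al. (2017) extended this to nearly linear $\tau$ with PRo, which runs a greedy-like subroutine on buckets of doubling sizes.

Their analysis, the only proof of this guarantee that we know of, rests on nine lemmas and two propositions. It carries two inequalities through a joint induction, estimates the resulting recursion by a binomial expansion, and then balances three lower bounds against one another.

| Analysis | Algorithm | Removals $\tau$ | Asymptotic factor |
|---|---|---|---|
| Orlin et al. (2016) | Equal-size buckets | $o(\sqrt k)$ | $0.387$ |
| Bogunovic et al. (2017) | PRo-Greedy | $o(k/\log^3 k)$ | $0.387$ |
| This paper | PRo-Greedy | $o(k/\log k)$ | $1/2$ |

*Table 1. Guarantees for general monotone submodular functions.*

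**Contributions.** We prove the main theorem of Bogunovic et al. (2017), for the same algorithm and all of its parameter values, without the recursion or the balancing. We do not even need the $1-1/e$ analysis of the greedy algorithm. The key observation is that marginal gains over a *whole* bucket are controlled by the value of its *surviving* elements. Every loss can thus be charged directly to the value left by the adversary, and the charges simply add up.

The resulting bound (Theorem 3.4) is stronger than the original one, which follows by a line of algebra (Corollary 3.5). Table 1 compares the asymptotic guarantees.

## 2. Problem Statement

Let $V$ be a finite set with $|V|\ge k$, and let $f:2^V\to\mathbb R_{\ge0}$. Write $f(X\mid Y)=f(X\cup Y)-f(Y)$, omitting braces around singletons. Throughout, $f$ is:

- *normalized*: $f(\emptyset)=0$;
- *monotone*: $f(Y)\le f(Z)$ for $Y\subseteq Z$;
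- *submodular*: $f(e\mid Z)\le f(e\mid Y)$ for $Y\subseteq Z$ and $e\notin Z$.

Adding the elements of a set $X$ one at a time gives two standard facts:

$$
f(X\mid Z)\le f(X\mid Y)\ \text{ for } Y\subseteq Z,
\qquad
f(X\mid Y)\le\sum_{e\in X}f(e\mid Y). \tag{1}
$$

For an integer $1\le\tau<k$, the robust value of a set $S$ and the robust optimum are

$$
g(S)=\min_{E\subseteq S,\ |E|\le\tau}f(S\setminus E),
\qquad
g^*=\max_{S\subseteq V,\ |S|=k}g(S).
$$

The task is to find a set $S$ of size $k$ for which $g(S)$ is a large fraction of $g^*$. Logarithms are to base 2, and $L=\lceil\log\tau\rceil$.

**Related work.** The algorithm, the $\beta$-iterative property, and the plan of following one lightly damaged bucket per partition are due to Bogunovic et al. (2017). The comparison of $g^*$ with a set of size $k-\tau$ that avoids the removed elements is Lemma 2 of Orlin et al. (2016).

The argument closest to ours is that of Mitrović et al. (2017, Appendix B), later extended to knapsack constraints by Avdiukhin et al. (2019). It adds up the losses along a chain of least-damaged buckets, and we borrow this accounting. It concerns a different, streaming algorithm, in which each loss is bounded by a threshold set from a guess of the optimum. That analysis separates full from non-full buckets, balances three bounds, and gives the factor $0.149$. PRo has no thresholds, and Lemma 3.3 takes their place.

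Bounding the value of surviving elements by their gains at insertion is also a known device; see Mitrović et al. (2017, Lemma 4.2) and Zhang et al. (2022, Lemma 11). Kazemi et al. (2017) and Zhang et al. (2022) reach the factor $1/2-\epsilon$ in a different model. There the algorithm stores more than $k$ elements, and the removals are independent of its random choices. Our final comparison with the optimum follows the classical factor-$1/2$ argument of Fisher et al. (1978).

Tzoumas et al. (2017) and Bogunovic et al. (2018) study simpler algorithms for the present problem. Their guarantees depend on further parameters of $f$, such as its curvature or superadditivity ratio.

None of these results is assumed in our proofs.

## 3. Algorithm and its Guarantees

### 3.1 The algorithm

PRo takes a positive integer $\eta$ and a subroutine $\mathcal A$. The call $\mathcal A(m,T)$ starts from the empty set and outputs $m$ distinct elements of $T$ in order.

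> **Algorithm 1: PRo** (Bogunovic et al., 2017)
>
> 1. Set $S_0\leftarrow\emptyset$.
> 2. For $i=0,\dots,L$, repeat $\lceil\tau/2^i\rceil$ times: set $B\leftarrow\mathcal A(2^i\eta,\,V\setminus S_0)$ and $S_0\leftarrow S_0\cup B$.
> 3. Set $S_1\leftarrow\mathcal A(k-|S_0|,\,V\setminus S_0)$.
> 4. Return $S=S_0\cup S_1$.

The sets $B$ are called *buckets*, and those built in round $i$ form *partition* $i$. The size of $S_0$ is easily bounded. All proofs appear in the supplementary material.

**Proposition 3.1.** *We have $\eta\tau\le|S_0|<3\eta\tau(\log\tau+2)$.*

### 3.2 Subroutine and assumptions

For an output $B$ of $\mathcal A$ and an element $v\in B$, let $B_{<v}$ be the set of elements output before $v$.

**Definition 3.2** (Bogunovic et al., 2017). Let $\beta\ge1$. The subroutine $\mathcal A$ is *$\beta$-iterative* for $f$ if every output $B=\mathcal A(m,T)$ satisfies

$$
f(e\mid B_{<v})\le\beta\, f(v\mid B_{<v})\qquad\text{for all } v\in B,\ e\in T.
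$$

**Examples.** Greedy has $\beta=1$. Thresholding-Greedy (Badanidiyuru & Vondrák, 2014), run until it has the requested number of elements, has $\beta=1/(1-\epsilon)$. Indeed, when it accepts an element at threshold $w$, no gain exceeds $w/(1-\epsilon)$. Once all gains are zero, it may add arbitrary elements.

**Properties.** We need only the following consequence of the definition.

**Lemma 3.3.** *Let $\mathcal A$ be $\beta$-iterative and let $B=\mathcal A(m,T)$. For every $X\subseteq T$ and every $Y\subseteq V$ that meets $B$,*

$$
f(X\mid B)\le\beta\,\frac{|X|}{|B\cap Y|}\,f(Y).
$$

The case $Y=B$ is Proposition 4.4 of Bogunovic et al. (2017), and is one of the conditions defining the $\beta$-nice algorithms of Mirrokni & Zadimoghaddam (2015). The simplification comes from letting $Y$ be the set of survivors.

### 3.3 Main result: Approximation guarantee

**Theorem 3.4.** *Let $\mathcal A$ be $\beta$-iterative, let $\eta\ge2$, and suppose that $|S_0|<k$. Then PRo returns a set $S$ of size $k$ with*

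$$
g^*\le\left(1+\frac{2\beta}{\eta-1}\right)\left(1+\frac{\beta(k-\tau)}{k-|S_0|}\right)g(S). \tag{2}
$$

*In particular, if $\beta$ is fixed, $\eta\to\infty$ and $\tau=o\big(\frac{k}{\eta\log k}\big)$ as $k\to\infty$, then $g(S)\ge\big(\frac1{1+\beta}-o(1)\big)g^*$.*

Every $\tau=o(k/\log k)$ is covered by letting $\eta$ grow slowly enough. The original theorem is a direct consequence.

**Corollary 3.5** (Theorem 4.5 of Bogunovic et al., 2017). *Let $\mathcal A$ be $\beta$-iterative, let $2\le\tau\le\frac{k}{3\eta(\log k+2)}$, and let $\eta\ge4(\log k+1)$. Then PRo returns a set $S$ of size $k$ with*

$$
g(S)\ge\frac{P}{1+P}\,g^*,
\qquad\text{where}\quad
P=\frac{\eta}{5\beta^3\lceil\log\tau\rceil+\eta}\left(1-e^{-\frac{k-|S_0|}{\beta(k-\tau)}}\right).
$$

*If moreover $\tau=o\big(\frac{k}{\eta\log k}\big)$ and $\eta\ge\log^2k$, then as $k\to\infty$,*

$$
g(S)\ge\left(\frac{1-e^{-1/\beta}}{2-e^{-1/\beta}}+o(1)\right)g^*.
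$$

*The asymptotic factor is at least $0.387$ with Greedy, and at least $0.387(1-\epsilon)$ with Thresholding-Greedy.*

The next statement is not needed for either result. It shows that the limit $1/(1+\beta)$ cannot be improved for PRo.

**Proposition 3.6.** *Let $\beta\ge1$, $\tau\ge2$, $\eta\ge2$ and $|S_0|<k$. There are a function $f$ and a $\beta$-iterative subroutine for it, equal to Greedy when $\beta=1$, such that*

$$
g(S)\le\frac{k+\beta|S_0|}{k+\beta(k-2\tau-1)}\,g^*.
$$

### 3.4 High-level overview of the analysis

Let $R$ be the set that survives the removal. The two factors in (2) come from comparing $f(R)$ with $f(R\cup S_1)$, and then $f(R\cup S_1)$ with $g^*$.

For the first comparison, take the least-damaged bucket of each partition, followed by $S_1$, and put their removed elements back in this order. The elements of each were available when its predecessor was built, so Lemma 3.3 applies with $Y=R$. If the adversary spent a fraction $p$ of its budget on a partition, the corresponding step raises the value by at most $p\cdot\frac{2\beta}{\eta-1}f(R)$. These fractions sum to at most one.

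For the second comparison, consider an element of the optimal set that was not removed. It either lies in $R$ or was available when $S_1$ was built. One more use of Lemma 3.3 finishes the proof.

**Remark.** Avoiding the recursion also matters for large $\beta$. In Lemma D.6 of Bogunovic et al. (2017), the recursion is $\alpha_j\le\frac{2\beta}{\eta}(1+\alpha_{j-1})+\alpha_{j-1}$, which permits $\alpha_j=(1+2\beta/\eta)^j-1$. For $j\ge3$ and large $\beta$, this exceeds the bound $\beta^2\big((1+2/\eta)^j-1\big)$ stated there. The discrepancy arises because the inductive step inserts its hypothesis with $\beta$ in place of $\beta^2$. This has no effect for Greedy, and Corollary 3.5 confirms their theorem for every $\beta\ge1$.

## 4. Conclusion

Charging every loss to the surviving set reduces the analysis of PRo to one lemma and one telescoping sum. It also identifies the algorithm's exact asymptotic factor, $1/(1+\beta)$. The remaining logarithm in the range of $\tau$ comes from the algorithm itself, since $S_0$ has at least $\tau\log\tau$ elements. Handling $\tau$ proportional to $k$ would therefore require a different construction.

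## References

Avdiukhin, D., Mitrović, S., Yaroslavtsev, G., and Zhou, S. Adversarially robust submodular maximization under knapsack constraints. In *KDD*, 2019. arXiv:1905.02367.

Badanidiyuru, A. and Vondrák, J. Fast algorithms for maximizing submodular functions. In *SODA*, 2014.

Bogunovic, I., Mitrović, S., Scarlett, J., and Cevher, V. Robust submodular maximization: A non-uniform partitioning approach. In *ICML*, 2017. arXiv:1706.04918.

Bogunovic, I., Zhao, J., and Cevher, V. Robust maximization of non-submodular objectives. In *AISTATS*, 2018. arXiv:1802.07073.

Fisher, M. L., Nemhauser, G. L., and Wolsey, L. A. An analysis of approximations for maximizing submodular set functions—II. *Mathematical Programming Study*, 8:73–87, 1978.

Kazemi, E., Zadimoghaddam, M., and Karbasi, A. Deletion-robust submodular maximization at scale. arXiv:1711.07112, 2017.

Krause, A., McMahan, H. B., Guestrin, C., and Gupta, A. Robust submodular observation selection. *Journal of Machine Learning Research*, 9:2761–2801, 2008.

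Mirrokni, V. and Zadimoghaddam, M. Randomized composable core-sets for distributed submodular maximization. In *STOC*, 2015.

Mitrović, S., Bogunovic, I., Norouzi-Fard, A., Tarnawski, J., and Cevher, V. Streaming robust submodular maximization: A partitioned thresholding approach. In *NIPS*, 2017. arXiv:1711.02598.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14:265–294, 1978.

Orlin, J. B., Schulz, A. S., and Udwani, R. Robust monotone submodular function maximization. In *IPCO*, 2016. arXiv:1507.06616.

Tzoumas, V., Gatsis, K., Jadbabaie, A., and Pappas, G. J. Resilient monotone submodular function maximization. arXiv:1703.07280, 2017.

Zhang, G., Tatti, N., and Gionis, A. Coresets remembered and items forgotten: Submodular maximization with deletions. arXiv:2203.01241, 2022.

---

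# Supplementary Material

## A. Proof of Proposition 3.1

Partition $0$ has $\eta\tau$ elements. Since $2^L<2\tau$, partition $i$ has $\lceil\tau/2^i\rceil2^i\eta<(\tau+2^i)\eta<3\eta\tau$ elements. There are $L+1<\log\tau+2$ partitions. $\square$

## B. Proof of Lemma 3.3

For $e\in T$ and $v\in B\cap Y$, Definition 3.2 and (1) give

$$
f(e\mid B)\le f(e\mid B_{<v})\le\beta f(v\mid B_{<v})\le\beta f(v\mid B_{<v}\cap Y).
$$

Sum over $v\in B\cap Y$. The right-hand side telescopes, so

$$
|B\cap Y|\,f(e\mid B)\le\beta f(B\cap Y)\le\beta f(Y).
$$

Summing over $e\in X$ and using (1) proves the lemma. $\square$

## C. Proof of Theorem 3.4

Let $E\subseteq S$ be a worst removal and let $R=S\setminus E$, so that $|E|\le\tau$ and $f(R)=g(S)$. Put $U=R\cup S_1$.

### C.1 Restoring the Removed Elements

We first show that

$$
f(U)\le\left(1+\frac{2\beta}{\eta-1}\right)f(R). \tag{3}
$$

We may assume that $E$ meets $S_1$, since otherwise $U=R$.

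Regard $S_1$ as the only bucket of an extra partition $L+1$. Then every partition $i\in\{0,\dots,L+1\}$ has at least $\tau/2^i$ buckets. Let $t_i$ be the number of elements of $E$ in partition $i$, so that $\sum_i t_i\le\tau$. Let $B_i$ be a bucket of partition $i$ with the fewest elements of $E$. By averaging,

$$
|B_i\cap E|\le\frac{2^it_i}{\tau}\quad(i\le L+1),
\qquad\text{and hence}\qquad
|B_i\cap R|\ge2^i(\eta-1)\quad(i\le L). \tag{4}
$$

Because $E$ meets $S_1$, we have $t_0<\tau$. Thus $|B_0\cap E|<1$, that is, $B_0\subseteq R$.

Let $U_i=R\cup B_0\cup\dots\cup B_i$, so that $U_0=R$ and $U_{L+1}\supseteq U$. For $1\le i\le L+1$, we have $U_i=U_{i-1}\cup(B_i\cap E)$ and $B_{i-1}\subseteq U_{i-1}$. Moreover, $B_i$ lies in the ground set from which $B_{i-1}$ was chosen. Applying (1), then Lemma 3.3 with $Y=R$, and then (4), we get

$$
f(U_i)-f(U_{i-1})
\le f(B_i\cap E\mid B_{i-1})
\le\beta\,\frac{|B_i\cap E|}{|B_{i-1}\cap R|}\,f(R)
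\le\frac{2\beta}{\eta-1}\cdot\frac{t_i}{\tau}\,f(R).
$$

Summing over $i=1,\dots,L+1$ gives (3).

### C.2 Completing the Proof of Theorem 3.4

Take a set of size $k$ attaining $g^*$. Delete exactly $\tau$ of its elements, including all those that lie in $E$. The remaining set $O$ has size $k-\tau$ and satisfies $f(O)\ge g^*$. Since $O$ avoids $E$, we have $O\cap S_0\subseteq R\subseteq U$.

Apply monotonicity and (1), followed by Lemma 3.3 with $B=S_1$, $X=O\setminus S_0$ and $Y=U$:

$$
g^*\le f(O\cup U)\le f(U)+f(O\setminus S_0\mid S_1)\le\left(1+\frac{\beta(k-\tau)}{k-|S_0|}\right)f(U).
$$

Together with (3), this proves (2).

Under the asymptotic assumptions, Proposition 3.1 gives $\tau\le|S_0|=o(k)$. The two factors in (2) therefore tend to $1$ and $1+\beta$. $\square$

## D. Proof of Corollary 3.5

The hypotheses give $\eta\ge5$ and $L\ge1$, and Proposition 3.1 gives $|S_0|<k$. Hence Theorem 3.4 applies. Put

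$$
c=\frac{2\beta}{\eta-1},\qquad x=\frac{k-|S_0|}{\beta(k-\tau)}.
$$

We have $1-e^{-x}\le\min\{1,x\}$ and $2c\le5\beta/\eta\le5\beta^3L/\eta$. The factor in (2) is therefore

$$
(1+c)\left(1+\frac1x\right)=1+c+\frac{1+c}{x}\le1+\frac{1+2c}{1-e^{-x}}\le1+\frac1P,
$$

which proves the first claim.

Under the additional assumptions, Theorem 3.4 gives the asymptotic factor $\frac1{1+\beta}$. This is at least $\frac{1-e^{-1/\beta}}{2-e^{-1/\beta}}$, because $1/\beta\ge1-e^{-1/\beta}$ and $y\mapsto\frac{y}{1+y}$ is increasing. It equals $\frac12$ for Greedy, and $\frac{1-\epsilon}{2-\epsilon}\ge\frac{1-\epsilon}{2}$ for Thresholding-Greedy. $\square$

## E. Proof of Proposition 3.6

Let $V$ be the disjoint union of sets $C$, $D$ and $Q$, with $|C|=\tau+1$ and $|D|=|Q|=k$. For $b\ge1$, define

$$
f_b(X)=\min\{k,\ k|X\cap C|+|X\cap D|\}+b\,|X\cap Q|.
$$

This is a truncated additive function plus an additive one, so it is normalized, monotone and submodular. Take $f=f_\beta$, and let $\mathcal A$ be Greedy for $f_1$, with ties broken in favor of $D$. Since $f_1(e\mid X)\le f(e\mid X)\le\beta f_1(e\mid X)$ for all $e$ and $X$, this subroutine is $\beta$-iterative for $f$.

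Each bucket starts with an element of $C$ as long as one is available. There are at least $\tau+1$ buckets in $S_0$, so $C\subseteq S_0$. In the last call, every unselected element has $f_1$-gain exactly $1$ at every step, and at least $k-|S_0|$ elements of $D$ are available at the start. Hence $S_1\subseteq D$, and

$$
g(S)\le f(S)\le k+\beta|S_0|.
$$

On the other hand, consider $C$ together with $k-\tau-1$ elements of $Q$. After at most $\tau$ removals, this set retains an element of $C$ and at least $k-2\tau-1\ge0$ elements of $Q$. Thus $g^*\ge k+\beta(k-2\tau-1)$. $\square$
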